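\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of consistency and asymptotic normality\\ for semiparametric robust location estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contaminated data can often be described by a parametric peak lying on a background of unknown shape. Barua and Basu (2025) locate the peak by maximizing a likelihood in which a binned kernel estimate stands in for the background. Their main result is that the maximizer is consistent and asymptotically normal. We give a shorter proof under weaker hypotheses. The log-likelihood ratio has an upper bound that does not involve the background, so Wald's covering argument gives consistency directly, with no rate for the kernel estimate and no analysis of its tails. The plug-in score is the true score times a weight, and two identities for this weight give normality. We also show by example that an integrability condition, used in the original consistency proof but omitted from the statement, cannot simply be dropped.
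\end{abstract}

\section{Introduction}
When only one subpopulation in a mixture is of interest, it is natural to model that component parametrically and leave the others unspecified. Two-component mixtures with one known and one nonparametric component were studied by \citet{BDV} and \citet{PS}, among others. \citet{You} estimate a parametric component by likelihood, using a weighted kernel density estimator (KDE) for the remainder. \citet{BB} compute this KDE by binning and the fast Fourier transform (FFT), and establish consistency and a central limit theorem (CLT) for the resulting estimator. These results, their Theorems~2 and~3, are the subject of this paper.

An older literature treats likelihoods with an estimated nuisance parameter. \citet{GS} consider a finite-dimensional nuisance. For a nonparametric one, an orthogonality condition together with an $n^{-1/4}$ rate is the familiar route to normality \citep{Andrews,NM}. Consistency is commonly obtained by first showing that the plug-in criterion converges uniformly; \citet{LKK} is a recent example for mixtures.

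The proof of Barua and Basu, the only earlier one that we know, follows this pattern. It combines a Glivenko--Cantelli theorem, a rate for the KDE on a growing window, a tail estimate involving the bandwidth, and an argmax theorem. The CLT then takes a second Glivenko--Cantelli theorem and functional Taylor expansions of both the score and the Hessian, each with its own tail estimate.

We use instead the fact that the background enters every candidate density as \emph{the same nonnegative summand}. This has two consequences. (i)~Adding the same nonnegative number to the numerator and denominator of a ratio moves the ratio towards one. A single function therefore bounds the log-likelihood ratio for all backgrounds, and it does not matter how the KDE behaves outside a large fixed interval. (ii)~The summand disappears on differentiation. The plug-in score is therefore an exact multiple of the true score, and the expansions reduce to algebra. The two proofs together take about a page. Their only limit theorems for sample means are the ordinary law of large numbers and the ordinary CLT.

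The surrounding arguments are classical. The covering argument is due to \citet{Wald}; see also \citet[Theorem~5.14]{vdV} and, for mixtures, \citet{Chen}. Placing the envelope on a likelihood ratio or a centred criterion goes back to \citet{KW} and \citet{Huber}, and linearizing the score equation goes back to \citet{Cramer}. What we add is that (i) and (ii) let these arguments run directly on the plug-in likelihood.

\section{Estimating one dominant component}
Let $\cC\subset\R$ be compact, let $f_0(\cdot;\theta)$, $\theta\in\cC$, and $f_1^*$ be densities on $\R$, and fix $\pi_0\in(0,1)$ and $\pi_1=1-\pi_0$. Let $\tilde f_n\ge0$ be an estimate of $f_1^*$, which may depend on the data in any way. Put
\[
p_\theta=\pi_0f_0(\cdot;\theta)+\pi_1f_1^*,\qquad
\tilde p_\theta=\pi_0f_0(\cdot;\theta)+\pi_1\tilde f_n,\qquad
\ell_\theta=\log p_\theta .
\]
The variables $Y,Y_1,Y_2,\dots$ are i.i.d.\ with density $f=p_{\theta^*}$, where $\theta^*\in\cC$. We write $P_ng=n^{-1}\sum_{i=1}^n g(Y_i)$ and $\E g=\E g(Y)$, and a dot denotes a derivative in $\theta$. The population criterion, the plug-in criterion and the estimator are
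\[
L(\theta)=\E\,\ell_\theta,\qquad
\tilde L_n(\theta)=P_n\log\tilde p_\theta,\qquad
\hat\theta_n\in\arg\max_{\theta\in\cC}\tilde L_n(\theta).
\]
As in the original theorems, $\pi_0$ is held at its true value and $\hat\theta_n$ is an exact maximizer, which we take to be measurable.

\subsection{The binned KDE and the original hypotheses}
Barua and Basu start from $\tilde f_n^{\mathrm{exact}}(y)=h_n^{-1}\sum_i\hat\omega_i\K((y-Y_i)/h_n)$, with nonnegative data-dependent weights summing to one. Their $\tilde f_n$ is obtained by binning the weights linearly on a grid of spacing $\Delta_n$, convolving by FFT, and interpolating linearly. For deterministic $D_n\uparrow\infty$, set
\[
W_n=[-D_n,D_n],\qquad
\varepsilon_n=\frac{\|\K''\|_\infty\Delta_n^2}{4h_n^3},\qquad
r_n=h_n^2+\sqrt{\frac{\log(1/h_n)}{nh_n}}+\varepsilon_n .
\]
For comparison with ours, we list their Assumptions 1--9.
\begin{enumerate}\setlength\itemsep{1pt}
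\item[(BB1)] $f_0$ is jointly continuous, $f_0,f_1^*\le B$, and $f_0\ge c(M)>0$ on each $[-M,M]\times\cC$. Also $\E\sup_\theta|\ell_\theta|<\infty$, and $L$ is continuous with unique maximizer $\theta^*$.
\item[(BB2)] $\K$ is even, bounded, Lipschitz and $C^2$, with $\int\K=1$, $\int u^2|\K(u)|\,du<\infty$ and $\|\K''\|_\infty<\infty$. Also $h_n,\Delta_n\downarrow0$, $r_n\to0$ and $\|\tilde f_n-\tilde f_n^{\mathrm{exact}}\|_\infty\le\varepsilon_n$.
\item[(BB3)] $\sup_{W_n}|\tilde f_n^{\mathrm{exact}}-f_1^*|=O_p(r_n-\varepsilon_n)$, so that $\sup_{W_n}|\tilde f_n-f_1^*|=O_p(r_n)$.
\item[(BB4)] $r_n/c(D_n)\to0$ and $\Pr(Y\notin W_n)\log(1/h_n)\to0$.
\item[(BB5)] $\E\sup_\theta|\log f_0(Y;\theta)|<\infty$.
\item[(BB6)] $f_0$ is $C^2$ in $\theta$, with derivatives bounded on each $[-M,M]\times\cC$, and one may differentiate under the integral. There are envelopes $H_1,H_2\in L^2(f)$ for $\dot\ell_\theta,\ddot\ell_\theta$, and $I(\theta^*)=\E\dot\ell_{\theta^*}^2=-\E\ddot\ell_{\theta^*}>0$.
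\item[(BB7)] The first two $\theta$-derivatives of $\log\tilde p_\theta$ have envelopes $H_{1,n},H_{2,n}$ with $\E[(H_{1,n}+H_1)\ind_{W_n^c}]=o(n^{-1/2})$ and $\E[(H_{2,n}+H_2)\ind_{W_n^c}]=o(1)$.
\item[(BB8)] $P_n\big[\pi_0\pi_1\dot f_0(\cdot;\theta^*)f^{-2}(\tilde f_n-f_1^*)\ind_{W_n}\big]=o_p(n^{-1/2})$.
\item[(BB9)] $\sqrt n\,r_n^2/c(D_n)^3\to0$.
\end{enumerate}

\subsection{Consistency and asymptotic normality}
Our assumptions are stated in the appendix, where they are also deduced from this list. Assumption~\ref{A} is part of (BB1). Assumption~\ref{B} asks that $\tilde f_n\to f_1^*$ uniformly on bounded sets, in probability, and Assumption~\ref{C} that $\E\log f_0(Y;\theta^*)>-\infty$. Assumptions~\ref{D} and~\ref{E} take $\theta^*$ interior to $\cC$ and weaken (BB6)--(BB9).

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{A}, \ref{B} and~\ref{C}, $\hat\theta_n\xrightarrow{p}\theta^*$.
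\end{theorem}

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{A}--\ref{E},
\[
\sqrt n\,(\hat\theta_n-\theta^*)\ \rightsquigarrow\ \mathcal N\big(0,I(\theta^*)^{-1}\big).
\]
If $\cC$ is an interval, Assumptions~\ref{B} and~\ref{C} may be omitted.
\end{theorem}

\paragraph{Notes on the original statements.}
Barua and Basu state consistency under (BB1)--(BB4), and add (BB6)--(BB9) for the CLT. Their proofs use three further conditions. The first is $\tilde f_n\ge0$, which holds for a nonnegative kernel and ensures that the logarithms are defined. The second is that $\theta^*$ is interior, which enters through the score equation; at an endpoint of $\cC$ the error has constant sign and cannot have a normal limit. We keep both.

The third is (BB5), a hypothesis of their Proposition~2, on which both of their theorems rest. Section~\ref{sec:counter} shows that the consistency statement is false if it is deleted. With these three conditions made explicit, Theorems~\ref{thm:cons} and~\ref{thm:clt} contain their two theorems in full. We need (BB5) only at the point $\theta^*$, and for the CLT on an interval we do not need it at all. We never use (BB4) or the Hessian half of (BB7).

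\section{Estimating several components}
Barua and Basu also extract further peaks one at a time. At a given stage the target density is a residual mixture, which we write as $f=\alpha^*f_0(\cdot;\theta^*)+(1-\alpha^*)f_1^*$. The sample is reweighted to imitate $f$, using data-dependent weights $\hat\gamma_i\ge0$. The parameter is $\eta=(\theta,\alpha)\in\cC\times[\underline\alpha,1-\underline\alpha]$ with $\underline\alpha>0$, and $\hat\eta_n$ maximizes
\[
\sum_{i=1}^n\hat\gamma_i\,\lambda\big(Y_i,\eta,\tilde f_n(Y_i)\big),\qquad
\lambda(y,\eta,u)=\log\{\alpha f_0(y;\theta)+(1-\alpha)u\}.
\]
The covering argument also gives their Theorem~4, again with no condition linking the window to the bandwidth.

\begin{theorem}[Stagewise consistency]\label{thm:stage}
Under Assumptions~\ref{B} and~\ref{F}, $\hat\eta_n\xrightarrow{p}\eta^*=(\theta^*,\alpha^*)$.
\end{theorem}

Their stagewise CLT takes the required score and Hessian limits as hypotheses, and we do not revisit it.

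\section{Conclusion}
Consistency of the plug-in estimator does not depend on the kernel, the bandwidth or the grid, beyond the requirement that they produce a nonnegative and locally uniformly consistent background. Normality depends on the error of that background relative to the mixture density. In both cases the accuracy of the background estimate is a hypothesis, as it is in the original work. We have not addressed whether the weights produced by the EM algorithm achieve it.

\section{Examples}
The following examples concern the scope of the hypotheses and are not used in the proofs. Let $\varphi$ be the standard normal density.

\subsection{Inconsistency under (BB1)--(BB4) alone}\label{sec:counter}
Take $f_0(y;\theta)=\varphi(y-\theta)$, $\cC=[-1,1]$ and $\theta^*=0$. Let $\K$ be a smooth even probability density supported in $[-1,1]$, and put
\[
f_1^*(y)=\sum_{k\ge1}q_k\K(y-a_k),\qquad a_k=2^{6^k},\qquad q_k\propto a_k^{-1/2},\qquad \sum_kq_k=1.
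\]
Up to an additive constant, $\sup_\theta|\ell_\theta(y)|$ is at most $\min\{(|y|+1)^2,|\log f_1^*(y)|\}$. This is integrable under both components because $\sum_k q_k\log(1/q_k)<\infty$. Hence $L$ is continuous, and Gibbs' inequality shows that $0$ is its unique maximizer. So (BB1) holds with $c(M)=\varphi(M+1)$.

First fix $k$, and take $D=2a_k$, $h=e^{-D^2}$ and $\Delta=h^3$. Let the grid extend at least one unit beyond the data, with $\tilde f_n=0$ outside it. Binning and interpolation each incur a linear interpolation error of at most $\Delta^2\|\K''\|_\infty/(8h^3)$, which gives the bound in (BB2). Take weights proportional to $f_1^*(Y_i)/f(Y_i)$, or equal weights if these all vanish. Then move the weight of every observation in $J=[a_{k+1}-1,a_{k+1}+1]$ to the sample maximum.

This move does not affect the KDE on $[-D,D]$. There, by the law of large numbers and Lipschitz continuity, $\tilde f_n^{\mathrm{exact}}$ converges uniformly in probability to the convolution of $f_1^*$ with $h^{-1}\K(\cdot/h)$, which is within $h^2\|\K''\|_\infty/2$ of $f_1^*$. The sample maximum tends to infinity. Thus, with probability tending to one,
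\begin{equation}\label{eq:bad}
\sup_{|y|\le D}|\tilde f_n^{\mathrm{exact}}(y)-f_1^*(y)|\le\|\K''\|_\infty h^2
\qquad\text{and}\qquad \tilde f_n=0\ \text{ on }J.
\end{equation}
The plug-in score at $y$ is $y-\theta$ times the factor $\pi_0f_0(y;\theta)/\tilde p_\theta(y)\in(0,1]$, and under \eqref{eq:bad} this factor is $1$ on $J$. Writing $y^-=\max(-y,0)$, we get
\[
\inf_{\theta\in\cC}\tilde L_n'(\theta)\ \ge\ (a_{k+1}-2)P_n\ind_J-\frac1n\sum_{i=1}^n(1+Y_i^-).
\]
The right side converges to a limit of at least $(a_{k+1}-2)\pi_1q_{k+1}-2$, which is positive for large $k$. For each such $k$, therefore, $\Pr(\hat\theta_n=1)\to1$.

Now let $k=k_n\uparrow\infty$ so slowly that \eqref{eq:bad} and $\hat\theta_n=1$ still hold with probability tending to one, and that $\log(1/h_n)/(nh_n)\le h_n^4$ for large $n$. Then $r_n=O(h_n^2)=o(c(D_n))$ and $\Pr(|Y|>D_n)\log(1/h_n)=O(a_{k_n}^{-3}a_{k_n}^2)\to0$. So (BB1)--(BB4) hold, and yet $\hat\theta_n\xrightarrow{p}1\ne\theta^*$.

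\subsection{Translation families}
Suppose that $f_0(y;\theta)=g(y-\theta)$. Since $\liminf_{y\to\infty}g(y)=0$,
\[
\E[H_1\ind_{W_n^c}]\ \ge\ \pi_0\int_{D_n}^\infty|g'(y-\theta^*)|\,dy\ \ge\ \pi_0\,g(D_n-\theta^*)\ \ge\ \pi_0\,c(D_n).
\]
So (BB7) forces $c(D_n)=o(n^{-1/2})$. As $\sqrt n\,r_n\to\infty$, this contradicts (BB4). The hypotheses of the original CLT thus exclude translation families.

Assumption~\ref{E} does not, because it compares the error with $p_\theta$ rather than with $c(D_n)$. Take $g=\varphi$, a Cauchy density $f_1^*$, an interval $\cC$ with $\theta^*$ interior, and $D_n=\log n$. Assumptions~\ref{A} and~\ref{D} hold. Suppose that $\sup_{W_n}|\tilde f_n-f_1^*|=O_p(n^{-b})$ for some $b>1/4$, and that $\Pr(\min_i\tilde f_n(Y_i)\ge n^{-a})\to1$ for some $a>0$. Since $p_\theta\ge\pi_1f_1^*$, the relative error on $W_n$ is $O_p(n^{-b}\log^2n)$, which gives \ref{E}(i). At data points $y\notin W_n$ both scores are $O((n^a+y^2)|y-\theta|\varphi(y-\theta))$, which gives \ref{E}(iii). The orthogonality condition \ref{E}(ii) remains a real restriction. It holds, for example, when $b>1/2$, as is possible with a much larger auxiliary sample from the background.

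\appendix
\section*{Proofs and supporting results}

\subsection*{Consistency assumptions}
\begin{assumption}\label{A}
$f_0$ is continuous on $\R\times\cC$ and $0<f_0\le B$. The function $L$ is finite on $\cC$ and has the unique maximizer $\theta^*$.
\end{assumption}

\begin{assumption}\label{B}
For each fixed $M$, $\sup_{|y|\le M}|\tilde f_n(y)-f_1^*(y)|\xrightarrow{p}0$.
\end{assumption}

\begin{assumption}\label{C}
$\E\log f_0(Y;\theta^*)>-\infty$.
\end{assumption}

These are immediate from (BB1), from (BB2) and (BB3), and from (BB5), respectively.

\subsection*{Proof of Theorem~\ref{thm:cons} (Consistency)}
For every $y$, every $\theta\in\cC$ and every $u\ge0$,
\begin{equation}\label{eq:env}
m(y,\theta,u):=\log\frac{\pi_0f_0(y;\theta)+\pi_1u}{\pi_0f_0(y;\theta^*)+\pi_1u}
\ \le\ \log\frac{B}{f_0(y;\theta^*)}=:G(y).
\end{equation}
Indeed, after multiplication by $B/f_0(y;\theta^*)\ge1$, each term of the denominator is at least the corresponding term of the numerator. By Assumption~\ref{C}, $G$ is integrable.

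Fix $t\in\cC\setminus\{\theta^*\}$. For $k=1,2,\dots$, let $U_k=\{\theta\in\cC:|\theta-t|<1/k\}$ and
\[
g_k(y)=
\begin{cases}
\sup\{m(y,\theta,u):\ \theta\in U_k,\ u\ge0,\ |u-f_1^*(y)|<1/k\}, & |y|\le k,\\
G(y), & |y|>k.
\end{cases}
\]
Since $m$ is continuous in $(\theta,u)$, the supremum may be restricted to a fixed countable dense subset of $\cC\times[0,\infty)$, so $g_k$ is measurable. The same continuity and \eqref{eq:env} give $G\ge g_k\downarrow\ell_t-\ell_{\theta^*}$. By monotone convergence $\E g_k\downarrow L(t)-L(\theta^*)<0$, so we can fix $k$ with $\E g_k<0$.

With probability tending to one, $|\tilde f_n-f_1^*|<1/k$ on $[-k,k]$ by Assumption~\ref{B}, and $P_ng_k<0$ by the law of large numbers. On this event, every $\theta\in U_k$ satisfies
\begin{equation}\label{eq:exclude}
\tilde L_n(\theta)-\tilde L_n(\theta^*)=\frac1n\sum_{i=1}^n m\big(Y_i,\theta,\tilde f_n(Y_i)\big)\le P_ng_k<0,
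\end{equation}
and so $\hat\theta_n\notin U_k$. For any $\epsilon>0$, finitely many such neighborhoods cover the compact set $\{t\in\cC:|t-\theta^*|\ge\epsilon\}$. Hence $\Pr(|\hat\theta_n-\theta^*|\ge\epsilon)\to0$. \qed

\subsection*{CLT assumptions}
\begin{assumption}\label{D}
$\theta^*$ is interior to $\cC$, and $f_0(y;\cdot)$ is $C^2$ for each $y$. For all $\theta$, $|\dot\ell_\theta|\le H_1$ and $|\ddot\ell_\theta|\le H_2$, where $\E(H_1^2+H_2)<\infty$. Moreover $I(\theta^*)=\E\dot\ell_{\theta^*}^2=-\E\ddot\ell_{\theta^*}>0$.
\end{assumption}

\begin{assumption}\label{E}
For some intervals $W_n$, the relative error $v_\theta=\pi_1(\tilde f_n-f_1^*)\ind_{W_n}/p_\theta$ and the scores satisfy
\begin{enumerate}\setlength\itemsep{2pt}
\item[(i)] $\delta_n:=\sup_{\theta,y}|v_\theta(y)|=o_p(n^{-1/4})$;
\item[(ii)] $\Lambda_n:=P_n(v_{\theta^*}\dot\ell_{\theta^*})=o_p(n^{-1/2})$;
\item[(iii)] $T_n:=\sup_\theta P_n\big(|\partial_\theta\log\tilde p_\theta-\dot\ell_\theta|\,\ind_{W_n^c}\big)=o_p(n^{-1/2})$.
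\end{enumerate}
\end{assumption}

For interior $\theta^*$, Assumption~\ref{D} follows from (BB6). As for Assumption~\ref{E}, (BB1) and (BB3) give $\delta_n=O_p(r_n/c(D_n))$, so (i) follows from (BB9) and $c(D_n)\le B$. Condition (ii) is (BB8). Condition (iii) follows from (BB7) by Markov's inequality, since $T_n\le P_n[(H_{1,n}+H_1)\ind_{W_n^c}]$.

\subsection*{Proof of Theorem~\ref{thm:clt} (CLT)}
\paragraph{The weighted score.}
Let $w_\theta=1/(1+v_\theta)$, which equals $p_\theta/\tilde p_\theta$ on $W_n$ and $1$ elsewhere, and let $\Psi_n(\theta)=P_n(w_\theta\dot\ell_\theta)$. Because $p_\theta$ and $\tilde p_\theta$ have the same $\theta$-derivative, $\partial_\theta\log\tilde p_\theta=w_\theta\dot\ell_\theta$ on $W_n$. Hence
\begin{equation}\label{eq:tail}
|\tilde L_n'(\theta)-\Psi_n(\theta)|\le T_n\qquad\text{for all }\theta.
\end{equation}
Direct calculation gives the identities
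\[
w_\theta=1-v_\theta+v_\theta^2w_\theta,\qquad
\dot w_\theta=w_\theta(1-w_\theta)\dot\ell_\theta .
\]
We work on the event $\delta_n\le1/2$, whose probability tends to one. There $0<w_\theta\le2$ and $|1-w_\theta|\le2\delta_n$, so the two identities yield, respectively,
\begin{align}
|\Psi_n(\theta^*)-P_n\dot\ell_{\theta^*}|&\le|\Lambda_n|+2\delta_n^2P_nH_1=o_p(n^{-1/2}),\label{eq:value}\\
\sup_\theta|\Psi_n'(\theta)-P_n\ddot\ell_\theta|&\le2\delta_nP_n(H_2+2H_1^2)=o_p(1).\label{eq:slope}
\end{align}

\paragraph{Solving the score equation.}
By Theorem~\ref{thm:cons}, there are constants $\rho_n\downarrow0$ with $\Pr(|\hat\theta_n-\theta^*|\le\rho_n)\to1$. By dominated convergence, $\E\sup_{|\theta-\theta^*|\le\rho_n}|\ddot\ell_\theta-\ddot\ell_{\theta^*}|\to0$. Markov's inequality, the law of large numbers for $\ddot\ell_{\theta^*}$, and \eqref{eq:slope} then give $\Psi_n'(\theta)=-I(\theta^*)+o_p(1)$ uniformly over $|\theta-\theta^*|\le\rho_n$.

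With probability tending to one $\hat\theta_n$ is interior, so $\tilde L_n'(\hat\theta_n)=0$, and $\Psi_n(\hat\theta_n)=o_p(n^{-1/2})$ by \eqref{eq:tail}. The mean value theorem and \eqref{eq:value} now give
\[
\{I(\theta^*)+o_p(1)\}\sqrt n\,(\hat\theta_n-\theta^*)
=\sqrt n\,\{\Psi_n(\theta^*)-\Psi_n(\hat\theta_n)\}
=\sqrt n\,P_n\dot\ell_{\theta^*}+o_p(1).
\]
The envelope $H_1$ justifies $L'(\theta)=\E\dot\ell_\theta$, and this vanishes at the interior maximizer $\theta^*$. So $\dot\ell_{\theta^*}(Y)$ has mean zero and variance $I(\theta^*)$. The ordinary CLT and Slutsky's lemma prove the first assertion.

\paragraph{When $\cC$ is an interval.}
Assumptions~\ref{B} and~\ref{C} were used only for consistency, which on an interval can be read off from the score. By $\tilde L_n(\hat\theta_n)\ge\tilde L_n(\theta^*)$ and \eqref{eq:tail},
\[
0\le L(\theta^*)-L(\hat\theta_n)\le\int_{\cC}|\tilde L_n'-L'|\,d\theta
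\le|\cC|\,(T_n+2\delta_nP_nH_1)+\int_{\cC}|P_n\dot\ell_\theta-\E\dot\ell_\theta|\,d\theta .
\]
The last integral has mean at most $|\cC|(\E H_1^2/n)^{1/2}$, so $L(\hat\theta_n)\xrightarrow{p}L(\theta^*)$. Since $L$ is continuous on the compact set $\cC$ with unique maximizer $\theta^*$, it follows that $\hat\theta_n\xrightarrow{p}\theta^*$. \qed

\subsection*{Proof of Theorem~\ref{thm:stage} (Stagewise consistency)}
Here expectation and integrability refer to the residual density $f$.

\begin{assumption}\label{F}
$f_0$ is continuous and positive, and $\eta\mapsto\E\lambda(Y,\eta,f_1^*(Y))$ is finite with unique maximizer $\eta^*$. For every integrable $g$, $\sum_i\hat\gamma_ig(Y_i)\xrightarrow{p}\E g$. For some integrable $H$ and all large $n$, almost surely $|\lambda(Y_i,\eta,\tilde f_n(Y_i))|\le H(Y_i)$ for all $i$ and $\eta$.
\end{assumption}

Assumptions~\ref{B} and~\ref{F} are contained in Assumptions 10, 11, 13(i) and 14 of \citet{BB}.

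Repeat the proof of Theorem~\ref{thm:cons} with $\eta$ in place of $\theta$, weighted averages in place of $P_n$, $m(y,\eta,u)=\lambda(y,\eta,u)-\lambda(y,\eta^*,u)$ and $G=2H$, and replace $g_k$ by $\min(g_k,G)$. These functions decrease to $\min\{m(y,t,f_1^*(y)),G(y)\}$, which has finite negative mean for $t\ne\eta^*$. Inequality \eqref{eq:exclude} remains valid because $m(Y_i,\eta,\tilde f_n(Y_i))\le G(Y_i)$ and the weights are nonnegative. The covering step is unchanged. \qed

\end{document}
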